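\documentclass[10pt]{scrartcl}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\UW}{UW}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\unif}{\mathbf{e}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Counting Proof of \\ Optimal Distortion in Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A probabilistic voting rule turns rankings of $m$ alternatives into a lottery. Its distortion is the largest factor by which the expected social welfare of that lottery can fall short of the optimum, over all utilities that fit the rankings. Ebadian, Kahng, Peters, and Shah proved that distortion $O(\sqrt m)$ is attainable for balanced utilities, a class containing unit-sum, unit-range, and approval utilities. Their proof goes through stable lotteries over committees, which exist by the minimax theorem.

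We give a short proof of this bound, with the same constant $2\sqrt m$, by counting balls in an urn. Randomly chosen agents double the balls of their favorite alternatives. The urn grows slowly, so no alternative is doubled often, and the welfare bound follows. The proof uses no committees and no minimax, duality, or fixed-point theorem. It also gives a way to draw the winner after reading only $O(\sqrt m\log m)$ random rankings.

With a multiplier close to $1$ in place of $2$, the same count recovers stable lotteries and the original Stable Lottery Rule. It improves the distortion bound to $\sqrt{2m}$, which we show is optimal up to a factor $1+o(1)$ for approval, unit-range, and balanced utilities. It also yields $2\ln(m+1)$-proportional fairness, with no normalization of the utilities.
\end{abstract}

\section{Introduction}

Suppose that $n$ agents have numerical utilities for $m$ alternatives but report only rankings, and that we must choose a lottery over the alternatives. The \emph{distortion} of a voting rule \citep{PR06} measures how much social welfare can be lost because the numbers are hidden. \citet{BCHLPS15} showed that for unit-sum utilities the best possible distortion lies between $\Omega(\sqrt m)$ and $O(\sqrt m\log^* m)$. The main theorem of \citet[Theorem~3.4]{EKPS24} closes this gap. It provides a rule with distortion at most $2\sqrt m$ for all \emph{balanced} utilities, meaning that each agent's values lie in $[0,1]$ and sum to at least $1$.

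Their proof, the simplest we are aware of, has three steps. The minimax theorem is applied to a game between committees of size $\sqrt m$ and single challengers. A sampling argument bounds the value of the dual game, which shows that a \emph{stable lottery} over committees exists. Finally, stability is converted into a welfare guarantee. Running the rule takes a separate algorithm for solving the game.

We replace the first two steps with a count. Put one ball for each alternative in an urn. In each round, let a random agent double the balls of her favorite alternatives, up to a random fraction of the urn that never exceeds $1/\sqrt m$. An alternative that has been doubled $d$ times owns $2^d$ balls, and it cannot own more balls than the urn contains. So even the welfare-maximizing alternative is rarely doubled. But an agent passes over this alternative only because the urn already holds many balls that she likes at least as much. A ball drawn at a random time therefore gives high welfare, up to an additive error which the uniform lottery covers.

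Section~\ref{sec:doubling} contains the complete proof. It invokes no outside theorem, and the process it analyzes is also the algorithm for drawing a winner. The remaining sections are not needed for that proof. They show that the count also gives the guarantee for the specific rule of Ebadian et al., the optimal leading constant for balanced utilities, and the logarithmic upper bound for proportional fairness. Table~\ref{tbl:results} compares the bounds.

\begin{table}[t]
\centering
\begin{tabular}{@{}lllr@{}}
\toprule
& \citet{EKPS24} & This paper & \\
\midrule
Distortion, balanced (upper bound) & $2\sqrt m$ & $2\sqrt m$ & [Thm.~\ref{thm:main}]\\
& & $\sqrt{2m}$ & [Thm.~\ref{thm:sharp}]\\
Distortion, approval (lower bound) & $\Omega(\sqrt m)$ & $(1-o(1))\sqrt{2m}$ & [Thm.~\ref{thm:lower}]\\
Proportional fairness (upper bound) & $2(1+\ln(2m))$ & $2\ln(m+1)$ & [Thm.~\ref{thm:pf}]\\
\midrule
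Source of the upper bounds & minimax theorem & counting & \\
\bottomrule
\end{tabular}
\caption{Comparison with the earlier bounds. The lower bound for approval utilities also applies to unit-range and balanced utilities.}
\label{tbl:results}
\end{table}

\subsection{Related Work}

The closest work is that of \citet{EKPS24}. From it we take the class of balanced utilities, inequality~\eqref{eq:prefix} below, and the idea of charging at most $1$ for each poorly represented agent. Our welfare estimate is a fractional form of theirs. Placing half of the probability uniformly goes back to \citet{BCHLPS15}.

\citet{CJMW20} introduced stable lotteries, and \citet{JMW20} gave the short existence proof that Ebadian et al.\ follow. Both answer a distribution over challengers with a committee drawn to match it. Cheng et al.\ compute their lotteries by using this response as an oracle within the multiplicative weights method, estimating payoffs from sampled voters. Our urn can be seen as a stripped-down form of that scheme: the weights themselves are the output, and each round consults one agent.

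Doubling weights and comparing one weight with the total is a classical device, used by \citet{Lit88}, \citet{Wel88}, and \citet{Cla95}. \citet{FS99} derive the minimax theorem itself from multiplicative weights. Our contribution is a direct application of the device to distortion, in which no game, response oracle, or general regret bound has to be set up. A different urn process, whose winners approach a maximal lottery, is studied by \citet{BB21}.

Lotteries under which no alternative lies in a high quantile for many agents are central to recent work on Condorcet winning sets. \citet{CLRVW25} obtain such lotteries over committees from the minimax theorem. \citet{SNL25} obtain lotteries over alternatives from Kakutani's theorem, through a market with random incomes; see also the exposition of \citet{CRW26}. Our random thresholds play a role similar to those incomes. Lemma~\ref{lem:general} is a time-averaged relative of these results, and we do not claim its statement as new.

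\section{Preliminaries}

\paragraph{Voting.}
There is a set $N$ of $n$ agents and a set $A$ of $m\ge2$ alternatives. A \emph{profile} specifies a strict ranking $\succ_i$ of $A$ for each agent $i$. We write $h_i(a)$ for the set consisting of $a$ and everything that $i$ ranks above $a$. A \emph{lottery} $\zz$ is a probability distribution on $A$, and $\zz(S)$ is the probability of $S\subseteq A$. The uniform lottery is denoted by $\unif$. A \emph{voting rule} maps each profile to a lottery.

\paragraph{Utilities.}
Each agent has a utility function $u_i:A\to\mathbb R_{\ge0}$ that is not identically zero. It is \emph{consistent} with her ranking if $a\succ_i b$ implies $u_i(a)\ge u_i(b)$. Put $u_i(\zz)=\sum_a\zz(a)u_i(a)$. For consistent utilities, every member of $h_i(a)$ is worth at least $u_i(a)$, so
\begin{equation}\label{eq:prefix}
\zz(h_i(a))\,u_i(a)\le u_i(\zz).
\end{equation}

\paragraph{Utility classes.}
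A utility function $u$ is \emph{balanced} if $\max_a u(a)\le1\le\sum_a u(a)$. Special cases are \emph{unit-sum} utilities ($\sum_a u(a)=1$), \emph{unit-range} utilities ($\max_a u(a)=1$), and \emph{approval} utilities (unit-range with values in $\{0,1\}$).

\subsection{Distortion}

The \emph{utilitarian welfare} of a lottery or an alternative is $\UW(\cdot)=\sum_{i\in N}u_i(\cdot)$. Balanced utilities satisfy $\UW(\unif)\ge n/m$.

\begin{definition}[Distortion]
A rule has \emph{distortion at most $D$} for a utility class if, on every profile, its output $\xx$ satisfies $\UW(a)\le D\cdot\UW(\xx)$ for all $a\in A$ and all consistent utilities from that class.
\end{definition}

\subsection{Proportional Fairness}

\begin{definition}[Proportional Fairness]
A rule is \emph{$\alpha$-proportionally fair} if, on every profile, its output $\xx$ satisfies $u_i(\xx)>0$ for all $i$ and $\frac1n\sum_{i\in N}u_i(a)/u_i(\xx)\le\alpha$ for all $a\in A$, whenever the utilities are consistent.
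\end{definition}

\section{Distortion}

We first prove the $2\sqrt m$ bound. We then vary the parameters of the proof to recover the Stable Lottery Rule and to find the best leading constant.

\subsection{The Doubling Rule}\label{sec:doubling}

\begin{definition}[Doubling Rule]\label{def:rule}
Let $k=\sqrt m$ and $T=\lceil4k\log_2m\rceil$. An urn starts with one ball for each alternative. In round $t=1,\dots,T$:
\begin{enumerate}
\item Let $\zz_t(a)$ be the fraction of the balls that currently belong to $a$.
\item Draw an agent $i_t\in N$ and a threshold $\theta_t\in[0,1/k]$ uniformly, independently of each other and of the past.
\item Double the balls of every alternative $a$ with $\zz_t(h_{i_t}(a))\le\theta_t$.
\end{enumerate}
The rule returns $\xx=\frac12\zz+\frac12\unif$, where $\zz=\frac1T\sum_{t=1}^T\E[\zz_t]$.
\end{definition}

In words, agent $i_t$ doubles the longest initial segment of her ranking that owns at most a $\theta_t$ fraction of the urn. This segment may be empty. A fair coin decides whether the winner is a uniformly random alternative or a ball drawn at the start of a uniformly random round. Note that $k$ need not be an integer.

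\begin{theorem}\label{thm:main}
The Doubling Rule has distortion at most $2\sqrt m$ for balanced utilities.
\end{theorem}

\begin{proof}
Fix a profile, consistent balanced utilities, and an alternative $a$. Let $d$ be the number of rounds in which $a$ is doubled. At the end, $a$ owns $2^d$ balls. In round $t$, the urn grows by a factor of at most $1+\theta_t\le\exp(\theta_t)$. Hence
\begin{equation}\label{eq:count}
2^d\le m\exp(\theta_1+\dots+\theta_T).
\end{equation}
Take logarithms and then expectations. Since $\E[\theta_t]=1/(2k)$ and $\ln2>2/3$,
\[
\frac{\E[d]}{T}\le\frac{\log_2m}{T}+\frac1{2k\ln2}\le\frac1{4k}+\frac3{4k}=\frac1k.
\]

Let $p_t$ be the probability that $a$ is doubled in round $t$, given $\zz_t$ and $i_t$. As $\theta_t$ is uniform on $[0,1/k]$, we have $1-p_t\le k\,\zz_t(h_{i_t}(a))$. By \eqref{eq:prefix} and $u_{i_t}(a)\le1$,
\begin{equation}\label{eq:split}
u_{i_t}(a)=(1-p_t)\,u_{i_t}(a)+p_t\,u_{i_t}(a)\le k\,u_{i_t}(\zz_t)+p_t.
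\end{equation}
Take expectations, average over $t$, and multiply by $n$. The agent $i_t$ is uniform and independent of $\zz_t$, and $\sum_t\E[p_t]=\E[d]\le T/k$. Using $\UW(\unif)\ge n/k^2$ in the second step, we get
\[
\UW(a)\le k\UW(\zz)+\frac nk\le k\UW(\zz)+k\UW(\unif)=2\sqrt m\,\UW(\xx).\qedhere
\]
\end{proof}

To draw a winner from $\xx$, one run of the urn suffices. The run reads at most $T=O(\sqrt m\log m)$ rankings, however many agents there are. Given the uniform random draws, it takes $O(mT)$ arithmetic operations on the ball counts, which never exceed $m\exp(T/k)\le3m^7$. If explicit probabilities are wanted, for instance to divide a budget, Section~\ref{sec:sharp} computes a lottery with the same guarantee in polynomial time.

\subsection{Stable Lotteries}

Nothing in \eqref{eq:count} depends on the multiplier being $2$ or on the thresholds being uniform. Varying both gives the following statement, from which all our remaining upper bounds follow.

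\begin{lemma}\label{lem:general}
Fix a profile. Let $\varphi:[0,1]\to[0,1]$ be continuous and non-increasing with $\varphi(0)=1$, and let $I=\int_0^1\varphi(s)\,ds$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, there is a random lottery $\ZZ$, taking finitely many values, such that $\frac1n\sum_{i}\E[\varphi(\ZZ(h_i(a)))]\le I+\epsilon$ for all $a\in A$.
\item[(b)] If $\varphi$ is also convex, there is a lottery $\zz$ such that $\frac1n\sum_{i}\varphi(\zz(h_i(a)))\le I$ for all $a\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the process of Definition~\ref{def:rule} with real weights in place of ball counts, multiplying by $1+\eta$ instead of $2$. Let $\theta_t=\max\{s\in[0,1]:\varphi(s)\ge U_t\}$ for a fresh uniform $U_t\in[0,1]$. Then $\Pr[\theta_t\ge s]=\varphi(s)$ and $\E[\theta_t]=I$. If the weight of $a$ is multiplied in $d$ rounds, the count \eqref{eq:count} becomes $(1+\eta)^d\le m\exp(\eta\sum_t\theta_t)$. Let $\ZZ=\zz_\tau$ for an independent uniform $\tau\in\{1,\dots,T\}$. It takes finitely many values, and
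\[
\frac1n\sum_{i\in N}\E[\varphi(\ZZ(h_i(a)))]=\frac{\E[d]}T\le\frac{\eta}{\ln(1+\eta)}\,I+\frac{\ln m}{T\ln(1+\eta)}.
\]
Choosing $\eta>0$ small and then $T$ large proves (a). For convex $\varphi$, Jensen's inequality shows that $\E[\ZZ]$ satisfies the inequalities in (b) up to $\epsilon$. A limit point of these lotteries as $\epsilon\to0$ satisfies them exactly.
\end{proof}

For $X\subseteq A$, let $V(a,X)$ count the agents who rank $a$ strictly above every member of $X$. A \emph{stable lottery} of size $k$ is the distribution of a random $k$-element set $X$ with $\E[V(a,X)]<n/k$ for all $a\in A$. The \emph{Stable Lottery Rule} takes any stable lottery of size $k=\lceil\sqrt m\,\rceil$ and returns $\frac12\zz+\frac12\unif$, where $\zz(b)=\Pr[b\in X]/k$. We can now recover the main theorem of Ebadian et al.\ for their own rule, including the fact that the rule is well defined.

\begin{corollary}[\citealp{CJMW20,EKPS24}]
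Every profile has a stable lottery of each size $k\in\{1,\dots,m\}$. Whichever stable lottery it uses, the Stable Lottery Rule has distortion at most $2\lceil\sqrt m\,\rceil$ for balanced utilities.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:general}(a) with $\varphi(s)=(1-s)^k$, so that $I=1/(k+1)$, and with $\epsilon<1/k-I$. Given $\ZZ$, draw $k$ alternatives from it independently and extend them to a $k$-element set $X$. Agent $i$ counts towards $V(a,X)$ only if all draws miss $h_i(a)$, which has probability $\E[\varphi(\ZZ(h_i(a)))]$. Thus $\E[V(a,X)]\le n(I+\epsilon)<n/k$.

The last step is that of Ebadian et al. An agent counted by $V(a,X)$ has $u_i(a)\le1$, and any other agent has $u_i(a)\le\sum_{b\in X}u_i(b)$. So every stable lottery gives $\UW(a)\le k\UW(\zz)+n/k$, and $n/k\le k\UW(\unif)$ when $k\ge\sqrt m$.
\end{proof}

\subsection{A Better Constant and Computation}\label{sec:sharp}

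Applying the lemma to the uniform thresholds of the Doubling Rule removes the slack in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
For balanced utilities, some voting rule has distortion at most $\sqrt{2m}$. For every rational $k\ge\sqrt{m/2}$, a rule with distortion at most $2k$ for this class can be computed deterministically in time polynomial in $n$, $m$, and the bit length of $k$.
\end{theorem}

\begin{proof}
Let $k\ge\sqrt{m/2}\ge1$ be real. The function $\varphi(s)=\max\{0,1-ks\}$ is convex and has $I=1/(2k)$. By Lemma~\ref{lem:general}(b), there are a lottery $\zz$ and numbers $p_{ia}\in[0,1]$ such that
\begin{equation}\label{eq:lp}
1-p_{ia}\le k\,\zz(h_i(a))\quad\text{for all $i$ and $a$},
\qquad
\sum_{i\in N}p_{ia}\le\frac n{2k}\quad\text{for all $a$}.
\end{equation}
As in \eqref{eq:split}, any solution of these constraints satisfies $u_i(a)\le k\,u_i(\zz)+p_{ia}$. Summing over $i$ and using $\UW(\unif)\ge n/m\ge n/(2k^2)$ gives
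\[
\UW(a)\le k\UW(\zz)+\frac n{2k}\le2k\UW\bigl(\tfrac12\zz+\tfrac12\unif\bigr).
\]
The choice $k=\sqrt{m/2}$ proves the first claim. For rational $k$, the system \eqref{eq:lp} is a feasible linear program of polynomial size, which proves the second.
\end{proof}

\subsection{Lower Bounds}

For unit-sum utilities, every rule has distortion $\Omega(\sqrt m)$ \citep{BCHLPS15}. For the other three classes we can match the constant in Theorem~\ref{thm:sharp}. As in the lower bound of \citet{EKPS24}, the agents' first choices are spread thinly. We place a cycle just below them.

\begin{theorem}\label{thm:lower}
As $m\to\infty$, every voting rule has distortion at least $(1-o(1))\sqrt{2m}$ for approval utilities, and hence for unit-range and balanced utilities.
\end{theorem}

\begin{proof}
Let $r=\lceil m^{1/4}\rceil$, $c=\lceil r\sqrt{m/2}\,\rceil$, and $b=m-c$, with $m$ large enough that $b\ge1$. Split $A$ into a set $B$ of size $b$ and a set $C$ identified with the integers modulo $c$. For each $(\beta,j)\in B\times C$, one agent ranks $\beta$ first, then $j+1,\dots,j+c$, and then the rest of $B$. Let $\xx$ be the lottery chosen on this profile.

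Pick $a\in C$ uniformly at random. An agent who has $a$ among her first $r$ members of $C$ approves exactly $h_i(a)$, and every other agent approves only her first choice. Then $\UW(a)=nr/c$, and each member of $B$ has welfare $n/b$. The members of $C$ have total welfare $(n/c)(1+\dots+r)$, so by cyclic symmetry each has expected welfare $nr(r+1)/(2c^2)$. Therefore some choice of $a$ gives $\UW(\xx)\le n\max\{1/b,\ r(r+1)/(2c^2)\}$. The distortion is thus at least
\[
\min\Bigl\{\frac{rb}{c},\ \frac{2c}{r+1}\Bigr\}=(1-o(1))\sqrt{2m},
\]
because $b\sim m$, $c/r\sim\sqrt{m/2}$, and $r\to\infty$.
\end{proof}

\section{Proportional Fairness}

\citet[Theorem~4.2]{EKPS24} obtain $2(1+\ln(2m))$-proportional fairness by applying the minimax theorem to a second game, and they show that the order $\log m$ cannot be improved. In our approach, the upper bound needs only another distribution of thresholds.

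\begin{theorem}\label{thm:pf}
Some voting rule is $2\ln(m+1)$-proportionally fair.
\end{theorem}

\begin{proof}
The function $\varphi(s)=1/(1+ms)$ is convex and has $I=\ln(m+1)/m$. Take $\zz$ from Lemma~\ref{lem:general}(b) and put $\xx=\frac12\zz+\frac12\unif$. This lottery has full support, so $u_i(\xx)>0$ for all $i$. By \eqref{eq:prefix} and $\unif(h_i(a))\ge1/m$,
\[
\frac{u_i(a)}{u_i(\xx)}\le\frac1{\xx(h_i(a))}\le\frac{2}{\zz(h_i(a))+1/m}=2m\,\varphi(\zz(h_i(a))).
\]
The average of the right-hand side over $i$ is at most $2mI=2\ln(m+1)$.
\end{proof}

\section{Discussion}

The $O(\sqrt m)$ bound for balanced utilities does not require an equilibrium. It is enough to average over a short run of an urn, and the run does not have to converge. For approval, unit-range, and balanced utilities, Theorems~\ref{thm:sharp} and~\ref{thm:lower} show that the optimal distortion is $(1+o(1))\sqrt{2m}$.

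Two questions are left open here. Our lower bound does not use unit-sum utilities, so what is the leading constant for that class? And must a rule read $\Omega(\sqrt m\log m)$ rankings to achieve distortion $O(\sqrt m)$ for balanced utilities, or can the logarithm be removed?

\end{document}
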